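# Tight Sensitivity Analysis for Differentially Private SQL with Flexible Privacy Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible privacy policies let a data curator hide the existence of records in some tables, hide selected columns in others, and publish the rest. The DP4SQL system of Cascio et al. enforces such policies by inferring an upper bound on the global sensitivity $\Delta$ of a query. Its guarantee is one-sided, and the bound can exceed $\Delta$ by an arbitrarily large factor. One of its printed rules can also return a value below $\Delta$.

This paper gives a two-sided guarantee. For every policy and every grouped `COUNT` or `SUM` over a select-project-join expression with comparison predicates, we compute a bound $\tilde\Delta$ with $\Delta\le\tilde\Delta\le C\Delta$. Self-joins and cyclic joins are allowed. The factor $C$ depends only on the schema and the size of the query, and not on frequency bounds, domain sizes or value ranges. For a fixed query the computation takes polynomial time. We also prove that exact computation cannot take polynomial time, that one nested count rules out every approximation factor, and that no symbolic analysis can make $C$ subexponential in the query size.

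## 1 Introduction

Differential privacy (DP) [2] protects individuals by adding noise to query answers. A DP SQL system chooses the noise on the analyst's behalf, often by bounding the *global sensitivity*: the largest change in the answer between neighboring databases. A bound that is too small breaks privacy, and one that is too large wastes accuracy.

Cascio, Tong, Kifer, Ding and Zhang [1] recently made the neighbor relation configurable. In their university example, removing a student deletes a Student record. The number of enrollments is public, however, so that student's Enrollment records are handed to other students. Their main result [1, Theorems 7.3 and 7.4] states that a set of inference rules yields a bound $\hat\Delta\ge\Delta$, and hence a private mechanism. It does not say how far $\hat\Delta$ is from $\Delta$.

Flexible policies make that question difficult because changes can cancel. Reassigning enrollments removes tuples from Enrollment $\bowtie$ Student and creates equally many. The size of this join therefore has sensitivity zero, however many tuples change. Even a perfect bound on the number of changed tuples would not determine the sensitivity.

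Our contributions are as follows.

- We split the change in a query answer among finitely many *patterns*, inside which cancellation is computed exactly. A linear program over the patterns gives a bound $\tilde\Delta$ (Section 5).
- We prove $\Delta\le\tilde\Delta\le s^{O(k)}\Delta$ for queries of size $s$ with $k$ table occurrences and no nested grouping (Theorem 6.1). In particular, the analysis adds no noise exactly when none is needed. To our knowledge, this is the first approximation guarantee for sensitivity under policies that mix deletion and replacement.
- We show that a key-join rule of [1] is unsound as printed. Once the key-join rules are given side conditions, every bound derivable in [1] for these queries is at least $\tilde\Delta$. The improvement can be from $m^{k-1}$ to $k$, where $m$ is a frequency bound.
- We show that approximation, a restriction on nested counts, and a factor exponential in the query size are each unavoidable, in the senses of Theorem 6.3.

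## 2 Related Work

PINQ [3], FLEX [4], PrivateSQL [5] and DP4SQL [1] propagate stability bounds through a query one operator at a time. None of them guarantees a constant-factor approximation of the global sensitivity. DP4SQL is the closest work, and we adopt its privacy model.

Arapinis, Figueira and Gaboardi [6] show that sensitivity is uncomputable for relational algebra. They also bound it for conjunctive queries with functional and cardinality dependencies. Dong and Yi [7] bound global sensitivity through join-size bounds and give a neighborhood-optimal mechanism. Both papers protect single tuples. R2T [8] and DP-S4S [9] protect entities and adapt to the instance, but their neighbors are formed by deletion. They do not treat the reassignment of foreign keys.

Frequency bounds are a special case of *simple degree constraints*. For these, the worst-case size of a join is known up to a query-dependent factor, through the product constructions of Abo Khamis et al. [10, 11]. Im et al. [12] express that size bound as a cut program. Our worst-case databases use the same kind of product, and in our setting the cut program becomes the arborescence program of Edmonds and Fulkerson [13]. Those results count tuples in one database. We need a lower bound on a signed, vector-valued difference between two databases tied together by a policy.

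To isolate one term of that difference we use polynomial interpolation, a familiar device for linear combinations of subgraph counts [14]. Markov's inequality [15] makes it quantitative. Our hardness proofs use the classical encoding of computations by finite models [16] and the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [17, 18]. A related application of that theorem appears in [19].

## 3 Notation and Background

**Schemas and databases.** Every relation has a primary key, and foreign keys are acyclic. Every attribute $R.A$ has a domain, which is a finite interval of integers. It also has a positive integer bound $\mathrm{mmf}(R.A)$ on the number of records that share a value. Primary keys have bound 1. An attribute is left unconstrained by setting its bound to the size of the key domain. A *database* satisfies all these constraints.

**Policies.** A policy [1] distinguishes an entity relation $R^\star$. It labels each relation $\mathbb{DEL}$, $\mathbb{PUB}$, or $\mathbb{REP}^{\mathcal A}$, where the attribute set $\mathcal A$ excludes the primary key. A record $e$ of $R^\star$ *owns* itself and every record from which foreign keys lead to $e$.

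**Definition 3.1 (Transition).** A *transition* $W=(D,D',e)$ consists of two databases and a record $e$ of $R^\star$ in $D$, such that $D'$ arises from $D$ as follows. Records owned by $e$ are deleted in $\mathbb{DEL}$ relations and may be altered on $\mathcal A$ in $\mathbb{REP}^{\mathcal A}$ relations. Nothing else changes. We call $D$ and $D'$ *neighbors*.

Read literally, Definition 5.1 of [1] also requires $e$ and every replaced record to actually change. Our proofs work under either convention, because our constructions preserve which attributes of a record change.

A mechanism $\mathcal M$ is $\epsilon$-DP for the policy if $\Pr[\mathcal M(D)\in O]$ and $\Pr[\mathcal M(D')\in O]$ are within a factor $e^\epsilon$ for all neighbors and events $O$. The global sensitivity is
$$\Delta(Q)=\max_{(D,D',e)}\|Q(D)-Q(D')\|_1,$$
where an empty maximum is 0.

**Queries.** A *flat query* applies `COUNT(*)` or `SUM(A)`, with optional grouping, to an expression built from base relations by selection, projection and equijoin. Predicates are Boolean combinations of comparisons ($=$, $<$) among attributes and integer constants. As in [1], projection keeps duplicates, and there is one output bin for each value in the domain of the grouping attributes. This is the language of [1] with comparison predicates and without inner grouping operators.

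An *atom* is an occurrence of a base relation. We write $k$ for the number of atoms and $s\ge2$ for the number of symbols in the query. The *numerical parameters* are the domain endpoints, frequency bounds and query constants. They are given in binary, and a constant counts as one symbol of the query. Constants hidden in $O(\cdot)$ depend only on the relations, attributes and foreign keys of the schema.

## 4 Motivation

The rules of [1] assign each expression an *action*. The action $\mathtt{Add}_a\times\mathtt{Del}_d$ allows $a$ insertions and $d$ deletions. The action $\mathtt{Rep}_j^{\mathcal A}$ allows $j$ records to change on $\mathcal A$. The resulting bound can miss in either direction.

### 4.1 Too Much Noise

Let Person(**pid**, mentor) be the entity relation, with label $\mathbb{DEL}$ and $\mathrm{mmf}(\text{mentor})=m$. Count the tuples $(t_1,\dots,t_k)$ with $t_i.\text{mentor}=t_{i+1}.\text{pid}$, where indices are taken modulo $k$. A tuple that contains $e$ is determined by a position at which $e$ occurs, so $\Delta\le k$. A cycle of length $k$ attains this value.

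An expression for this query uses $k-1$ of the equalities as joins and the last as a selection. The rules of [1] multiply frequency bounds across joins, so a path of $j$ atoms has bound $m^j$ on its last mentor column. When a path of $j$ atoms is joined to a following path, the deletion bound of the second is multiplied by $m^j$. By induction, every join order gives $\hat\Delta\ge m^{k-1}$.

### 4.2 Too Little Noise

Let Faculty be the entity relation, labeled $\mathbb{REP}^{\{\text{salary}\}}$, with salaries in $[0,H]$. Let Section be public, with $\mathrm{mmf}(\text{Section.fid})=m$. Sum the salaries over Section $\bowtie$ Faculty.

Section has action $\mathtt{Rep}_0^\emptyset$. Rule T-Key3 of [1] keeps the record count of its left operand, so the join has action $\mathtt{Rep}_0^{\{\text{salary}\}}$. Rule S-Sum2 then gives $\hat\Delta=0$. Yet changing the salary of someone who teaches $m$ sections from $0$ to $H$ changes the answer by $mH$.

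Theorem 7.3 of [1] therefore needs a side condition, and we do not use it. For comparison, call an application of a key-join rule of [1] *guarded* if the following hold.

1. The left operand is not labeled $\mathbb{PUB}$.
2. The right operand is the referenced relation, or a guarded key join whose left operand is that relation.
3. In T-Key3, the joining foreign key is not replaceable.

A derivation is guarded if all its applications of key-join rules are. The general join rules remain available for every join.

## 5 From Patterns to Sensitivity

### 5.1 Net Effects

A *row* $r$ of a transition is a record of $D$, identified by its relation and primary key. It has an old version $r^0$ in $D$ and, unless it is deleted, a new version $r^1$ in $D'$. We refer to $D$ and $D'$ as sides 0 and 1. The *values* of a transition are the integers that occur on either side.

A *parent* of $r$ is a row referenced by either version of $r$. A set of rows is *closed* if it contains $e$ and the parents of all its members. We write $\mathrm{cl}(t)$ for the least closed set containing the rows of a tuple $t$. We write $W|U$ for the restriction of both databases to a closed set $U$.

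Let $t$ be a tuple with one row for each atom of $Q$. Define $f^i(t)$ as its contribution to the answer on side $i$. If all side-$i$ versions exist and satisfy the conditions of $Q$, this vector has 1 (for `COUNT`) or the summed value (for `SUM`) in the tuple's bin, and zero elsewhere. Otherwise it is the zero vector.

**Definition 5.1 (Net Effect).** The net effect of a transition $W$ is
$$c(W)=\sum_{t:\ \mathrm{cl}(t)=\text{all rows of }W}\bigl(f^0(t)-f^1(t)\bigr).$$

For example, suppose that an enrollment moves from $e$ to another student. The lost tuple and the gained tuple of Enrollment $\bowtie$ Student have the same closure. Their contributions to the count cancel within one net effect.

**Lemma 5.2 (Decomposition).** If $U$ is closed, then $W|U$ is a transition. Moreover,
$$Q(D)-Q(D')=\sum_U c(W|U),$$
where $U$ ranges over the closures of at most $k$ rows.

These closures are small. Put $p(R)=1+2\sum p(R')$, with one term for each foreign key from $R$ to a relation $R'$. Let $p=\max_Rp(R)$, and let $\alpha$ be the largest arity. The closure of $k$ rows has at most $(k+1)p$ rows. Its rows and values together number at most
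$$n=(k+1)\,p\,(1+2\alpha)=O(k).$$

### 5.2 Patterns

Call the query constants and domain endpoints *breakpoints*. A *cell* is a single breakpoint, or the nonempty set of integers strictly between two consecutive breakpoints. There are $O(s)$ cells, and each domain is a union of cells.

**Definition 5.3 (Pattern).** Consider the transitions that are the closure of at most $k$ of their rows. Two are equivalent if an increasing bijection between their values, keeping each value in its cell, carries one to the other. A *pattern* is an equivalence class.

A *placement* of a pattern $\tau$ is a vector $x$ that gives its values distinct integers in the prescribed order and cells. All constraints depend only on equalities and cells, so every placement gives a transition $\tau[x]$.

The pattern also determines which tuples satisfy the query on each side, and which of its values they group by and sum. Hence
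$$c(\tau[x])=\sum_g \ell_{\tau,g}(x)\,\mathbf 1_{x_g}.\tag{1}$$
Here $g$ ranges over tuples of values of $\tau$, one for each grouping attribute, and $x_g$ is the corresponding bin. Each $\ell_{\tau,g}$ is an affine function. Write $\ell_\tau=(\ell_{\tau,g})_g$. Different $g$ give different bins, so we may define the *weight*
$$\mathrm{wt}(\tau)=\max_x\|c(\tau[x])\|_1=\max_x\|\ell_\tau(x)\|_1 .$$

### 5.3 Plans

Plans bound how often patterns occur. A *plan* $\pi$ is a sequence of at most $n$ steps of the following kinds. The arguments $r$ and $v$ refer to outputs of earlier steps.

| Step | Output | Cost |
|---|---|---|
| $\mathtt{entity}$ | the row $e$ | $1$ |
| $\mathtt{scan}(C)$ | any value of the transition in cell $C$ | $\lvert C\rvert$ |
| $\mathtt{read}_i(r,A)$ | the value $r^i.A$, if it exists | $1$ |
| $\mathtt{find}_i(v,R.A)$ | any row $r$ of $R$ with $r^i.A=v$ | $\mathrm{mmf}(R.A)$ |

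A *run* chooses a valid output for every step. Let $\mathrm{cost}(\pi)$ be the product of the step costs. On any transition, $\pi$ has at most $\mathrm{cost}(\pi)$ runs.

A run *finds* the closure of the rows it outputs. Let $\mathrm{runs}(\pi,\tau)$ be the number of runs on $\tau[x]$ that find all its rows. This number does not depend on $x$.

**Definition 5.4 (Pattern Bound).** $\tilde\Delta(Q)$ is the value of the linear program
$$\min_{\lambda\ge0}\ \sum_\pi\lambda_\pi\,\mathrm{cost}(\pi)\qquad\text{subject to}\qquad\sum_\pi\lambda_\pi\,\mathrm{runs}(\pi,\tau)\ge\mathrm{wt}(\tau)\ \text{ for every pattern }\tau .$$

The program does not depend on the private data.

### 5.4 Realizing a Pattern

The *lookup graph* $G_\tau$ has a root and one node for each row and each value of $\tau$. Its weighted arcs mirror the four kinds of steps:

- root $\to e$, of weight 1;
- root $\to v$ for each value $v$, weighted by the size of its cell;
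- whenever a row $r$ of $R$ has $r^i.A=v$, an arc $r\to v$ of weight 1 and an arc $v\to r$ of weight $\mathrm{mmf}(R.A)$.

An *arborescence* is a spanning tree directed away from the root. Let $\mathrm{arb}(\tau)$ be the least product of arc weights over the arborescences of $G_\tau$. The next lemma is the main technical step. It shows that the effect of one pattern cannot always be cancelled by the others.

**Lemma 5.5 (Realization).** For every pattern $\tau$,
$$\mathrm{wt}(\tau)\,\mathrm{arb}(\tau)\le 3\,(4n)^n(2k^2)^{3n}\,\Delta(Q).$$

## 6 Soundness, Tightness, and Privacy

We now state the main results. All proofs are in Appendix A.

### 6.1 Guarantees

**Theorem 6.1 (Tight Sensitivity).** Fix a schema. For every policy, every choice of numerical parameters, and every flat query $Q$:

1. *Soundness.* $\Delta(Q)\le\tilde\Delta(Q)$.
2. *Tightness.* $\tilde\Delta(Q)\le s^{O(k)}\Delta(Q)$.
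3. *Dominance.* $\tilde\Delta(Q)\le\hat\Delta(Q)$ for every guarded derivation of $\hat\Delta(Q)$ in [1].
4. *Computation.* $\tilde\Delta(Q)$ is computable in time $s^{O(k)}\mathrm{poly}(b)$, where $b$ is the total bit length of the numerical parameters.

**Theorem 6.2 (Privacy and Optimality).** Adding independent Laplace noise of scale $\tilde\Delta(Q)/\epsilon$ to each bin of a flat query is $\epsilon$-DP for the policy. If $Q$ has no grouping, the worst-case expected absolute error is within a factor $s^{O(k)}(1+e^\epsilon)/\epsilon$ of that of every $\epsilon$-DP mechanism.

### 6.2 Limits of Sensitivity Analysis

A *symbolic analysis* is an algorithm that takes a schema, a policy and a flat query, with the numerical parameters left as variables. It returns a formula in these variables, built from rational constants, $+$, $-$, $\times$, and case distinctions on comparisons.

The rules of [1] form a symbolic analysis. So does $\tilde\Delta$. Comparisons determine which patterns exist, the weights are piecewise linear, and the optimum occurs at one of finitely many basic solutions, each linear in the weights.

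**Theorem 6.3 (Limits).** In parts 1 and 2, the input consists only of the numerical parameters.

1. For some fixed schema, policy and flat query, $\Delta$ cannot be computed exactly in polynomial time.
2. For some fixed schema, policy and query with one nested count, whether $\Delta=0$ cannot be decided in polynomial time. Thus no approximation factor is achievable in polynomial time.
3. No symbolic analysis returns formulas $F$ with $\Delta\le F\le2^{o(s)}\Delta$ on every fixed schema.

These statements need no complexity assumption. Our factor is at most $2^{O(s\log s)}$. As a function of query size, it is therefore optimal among symbolic analyses up to the logarithm in the exponent.

## 7 Case Study

The factor in Theorem 6.1 is a worst case. Any feasible $\lambda$ certifies a sound bound, and small certificates can be found by hand. In the table, domains are large enough and no other frequency bounds apply.

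| Query | Bound of [1] | $\tilde\Delta$ | $\Delta$ |
|---|---|---|---|
| Q1: mentor cycles | $\ge m^{k-1}$ | $k$ | $k$ |
| Q2: salaries over sections | $0$ (unsound) | $mH$ | $mH$ |
| Q3: scholarship–enrollment pairs | $5uv$ | $\le3uv$ | $uv$ |

**Q1** (Section 4.1). A pattern of nonzero weight is a cycle through $e$ of length at most $k$, and its weight is at most $k$. The plan that follows $k-1$ mentor links from $e$ has cost 1 and finds the cycle. Give it coefficient $k$.

**Q2** (Section 4.2). A pattern of nonzero weight consists of $e$ and one section, and its weight is at most $H$. The plan that looks up a section of $e$ has cost $m$. Give it coefficient $H$.

**Q3.** Count the join of Scholarship and Enrollment on uid. Students are deleted, and uid is replaceable in both tables. A student has at most $u$ enrollments and $v$ scholarships. Rule T-Join4 of [1] gives $\mathtt{Add}_{3uv}\times\mathtt{Del}_{2uv}$.

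A pattern of nonzero weight has one row from each of the two tables and has weight 1. Either $e$ owns both rows, or it owns exactly one and their new uids agree. Three plans of cost $uv$ cover these cases.

For the true value, suppose that $e$ has $a$ enrollments and $b$ scholarships. The count changes by an amount between $-ab\ge-uv$ and $av+bu-ab\le uv$. The change is $-uv$ when $a=u$, $b=v$, and the two kinds of records go to two students who had none.

## 8 Conclusion and Future Work

Under flexible privacy policies, the sensitivity of every flat query can be computed within a factor that is independent of all numerical parameters. We have not implemented the analysis, and enumerating all patterns will be expensive for wide schemas. Finding good certificates without this enumeration is a natural next step. Another is to identify restricted nested counts that avoid Theorem 6.3.

## Ethical Considerations

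This work uses no personal data. Section 4.2 concerns a rule as printed in [1], and we have not examined its implementation. As in [1], privacy is guaranteed only for databases that satisfy the declared frequency bounds.

## References

[1] A. Cascio, K. Tong, D. Kifer, Z. Ding, D. Zhang. DP4SQL: Differentially private SQL with flexible privacy policies. arXiv:2606.07883, 2026.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] F. McSherry. Privacy integrated queries. SIGMOD, 2009.

[4] N. Johnson, J. Near, D. Song. Towards practical differential privacy for SQL queries. PVLDB, 2018.

[5] I. Kotsogiannis et al. PrivateSQL: A differentially private SQL query engine. PVLDB, 2019.

[6] M. Arapinis, D. Figueira, M. Gaboardi. Sensitivity of counting queries. ICALP, 2016.

[7] W. Dong, K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. PODS, 2022.

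[8] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. SIGMOD, 2022.

[9] Y. Qiu, X. Xiao, Y. Yang. DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy. arXiv:2603.14994, 2026.

[10] M. Abo Khamis, P. Kolaitis, H. Ngo, D. Suciu. Bag query containment and information theory. ACM TODS, 2021.

[11] M. Abo Khamis, V. Nakos, D. Olteanu, D. Suciu. Join size bounds using $\ell_p$-norms on degree sequences. arXiv:2306.14075, 2023.

[12] S. Im, B. Moseley, H. Ngo, K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.

[13] D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. Mathematical Programming 6, 1974. See also J. Edmonds, Optimum branchings, 1967, and A. Schrijver, *Combinatorial Optimization*, Chapter 52.

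[14] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[15] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[16] N. Jones, A. Selman. Turing machines and the spectra of first-order formulas. Journal of Symbolic Logic, 1974.

[17] L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[18] L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[19] C. Lyons, G. Terlov, Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215, 2025.

## A Proofs

We use three results from the literature.

**Fact 1 (Arborescence duality [13]).** Let a digraph have nonnegative integer arc costs and a root from which every node is reachable. There is a laminar family of nonempty sets $X_j$ of non-root nodes, with positive integers $y_j$, that has two properties. For each arc, the sum of $y_j$ over the sets it enters is at most its cost. The sum of all $y_j$ equals the minimum total cost of an arborescence.

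*Laminar* means that any two sets are nested or disjoint. Such a family on $n$ nodes has fewer than $2n$ sets.

**Fact 2 (Markov's inequality [15]).** A real polynomial $g$ of degree at most $k$ satisfies $\max_{[0,1]}|g'|\le2k^2\max_{[0,1]}|g|$.

For the third fact, a *challenge* is a finite set $K$ of words in a finitely generated free group, together with a family of subsets of $K$. When the group acts on a finite set, a point *passes* if the set of words of $K$ that fix it belongs to the family. A *subgroup test* is a rational distribution on finitely many challenges. Its *sofic value* is the supremum, over finite actions, of the probability that a uniform point passes a random challenge.

**Fact 3 ([17, 18]).** From a Turing machine one can compute a subgroup test whose sofic value is 1 if the machine halts and is less than 1 otherwise.

Fact 3 is used only for Theorem 6.3(3).

### A.1 Supporting Lemmas

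**Proof of Lemma 5.2.** Restriction preserves domain and frequency constraints. A closed set contains the targets of its foreign keys on both sides. It therefore contains every foreign-key path that starts in it, so ownership is unchanged. Hence $W|U$ is a transition. For the identity, write $Q(D)-Q(D')=\sum_t(f^0(t)-f^1(t))$ and group the tuples by closure. ∎

The next lemma lets us replace each value by an interval of values while retaining a third of the weight.

**Lemma A.1 (Blocks).** Give each value $v$ of $\tau$ a positive integer $b_v$. Suppose that in each cell $C$, either all $b_v$ equal 1 or their sum is at most $|C|/2$. Then there are disjoint integer intervals of lengths $b_v$, in the order and cells prescribed by $\tau$, whose vector of midpoints $\mu$ satisfies $\|\ell_\tau(\mu)\|_1\ge\mathrm{wt}(\tau)/3$.

*Proof.* Consider a cell $C$ that holds $m\ge1$ values $x_1<\dots<x_m$. Describe them by the gaps
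$$\gamma_0=x_1-\min C,\qquad\gamma_i=x_{i+1}-x_i-1,\qquad\gamma_m=\max C-x_m.$$
Placements are the integer points of the simplex $\{\gamma\ge0:\sum_i\gamma_i=|C|-m\}$. Let $P$ be the product of these simplices over the cells, and regard $\ell_\tau$ as an affine function on $P$. The function $\|\ell_\tau\|_1$ is convex and $P$ has integer vertices. So its maximum on $P$ is $\mathrm{wt}(\tau)$, attained at a vertex.

In each cell put
$$\eta_0=\tfrac{b_1-1}2,\qquad\eta_i=\tfrac{b_i+b_{i+1}-2}2,\qquad\eta_m=\tfrac{b_m-1}2.$$
For an arrangement of intervals, the gap vector of the midpoints is $\eta$ plus the numbers of unused integers in the gaps. Hence every vertex of $P'=\{\gamma\in P:\gamma\ge\eta\}$ comes from an arrangement, namely one that puts all unused integers of each cell into a single gap.

In each cell, the hypothesis gives $2\sum_i\eta_i=2(\sum_ib_i-m)\le|C|-m$. So some $\zeta\in P$ satisfies $\zeta\ge2\eta$. For every $\gamma\in P$, both $\zeta$ and $(\zeta+\gamma)/2$ lie in $P'$, and
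$$\ell_\tau(\gamma)=2\,\ell_\tau\bigl((\zeta+\gamma)/2\bigr)-\ell_\tau(\zeta).$$
Thus $\mathrm{wt}(\tau)\le3\max_{P'}\|\ell_\tau\|_1$, and this maximum is attained at a vertex of $P'$. ∎

**Proof of Lemma 5.5.** We build a transition with many copies of $\tau$ and then isolate their contribution by sampling.

*Step 1: choosing multiplicities.* For an arc of $G_\tau$ with weight $w$, let $w^-$ be the largest power of two not exceeding $\max(1,w/(2n))$. Then $w^-\ge w/(4n)$. Apply Fact 1 with costs $\log_2w^-$. Put $q_j=2^{y_j}$, and for each node $u$ let $I(u)=\{j:u\in X_j\}$. An arborescence has at most $n$ arcs, so
$$q:=\prod_jq_j\ge\frac{\mathrm{arb}(\tau)}{(4n)^n}.\tag{2}$$
Every arc $u\to u'$ of weight $w$ satisfies
$$\prod_{j\in I(u')\setminus I(u)}q_j\le w^-.\tag{3}$$

An arc of weight 1 enters no set $X_j$. This has the following consequences.

- (i) $I(e)=\emptyset$.
- (ii) If $v$ occurs in $r$, then $I(v)\subseteq I(r)$. In particular, every $X_j$ contains a row.
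- (iii) If $r'$ is a parent of $r$ and has primary key $v$, then $I(r')=I(v)\subseteq I(r)$.

Let $Z$ be the set of rows, other than $e$, that are not the parent of any row. By acyclicity, the closure of $Z$ contains every row. For each $z\in Z$, add a new index $j$ with $X_j=\{z\}$ and $q_j=1$. This preserves (2), (3) and (i)–(iii). There are now at most $3n$ indices.

*Step 2: building a transition $W^*$.* For each node $u$, let $F_u=\prod_{j\in I(u)}\{1,\dots,q_j\}$. For $a\in F_u$, we call $a_j$ its $j$-th *label*.

Apply (3) to the arc from the root to a value $v$ in a cell $C$. It gives $|F_v|\le\max(1,|C|/(2n))$, so Lemma A.1 applies with $b_v=|F_v|$. Take its intervals, with midpoints $\mu$, and fix a bijection $\beta_v$ from $F_v$ onto the interval of $v$.

The rows of $W^*$ are the pairs $(r,a)$, where $r$ is a row of $\tau$ and $a\in F_r$. The versions of $(r,a)$ are those of $r$, with each value $v$ replaced by $\beta_v(a|_{I(v)})$. This is well defined by (ii). The entity is the unique copy of $e$. We check that $W^*$ is a transition.

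- *Domains.* Every value stays in its cell.
- *Frequencies and primary keys.* Fix a side, a column with bound $w$, and an integer $\beta_v(a')$. Suppose that $d$ rows of $\tau$ hold $v$ in this column on this side, so $d\le\min(n,w)$. By (3), each has at most $w^-$ copies whose labels extend $a'$. The frequency is therefore at most $dw^-$. If $w^-=1$, this is at most $w$. Otherwise it is at most $n\cdot w/(2n)\le w$.
- *Foreign keys.* If a version of $r$ references $r'$, then by (iii) the same version of $(r,a)$ references $(r',a|_{I(r')})$. That row exists on the same side.
- *Policy.* By the previous item, foreign-key paths from $(r,a)$ correspond to those from $r$. So $(r,a)$ is owned exactly when $r$ is. It is deleted exactly when $r$ is, and it changes on exactly the same attributes.

For each full label vector $a\in\prod_j\{1,\dots,q_j\}$, the rows $(r,a|_{I(r)})$ form a closed set $U_a$. We have $W^*|U_a=\tau[x^a]$, where $x^a_v=\beta_v(a|_{I(v)})$.

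*Step 3: the copies do not cancel each other.* Merge two output bins whenever their grouping values lie, coordinate by coordinate, in the same intervals. Merging does not increase the $L_1$ norm. By (1), it maps $c(W^*|U_a)$ to $\ell_\tau(x^a)$. For uniform $a$, each $x^a_v$ is uniform on its interval, so $x^a$ has mean $\mu$. Since $\ell_\tau$ is affine,
$$\Bigl\|\sum_ac(W^*|U_a)\Bigr\|_1\ge q\,\|\ell_\tau(\mu)\|_1\ge\frac{q\,\mathrm{wt}(\tau)}3.\tag{4}$$

*Step 4: separating the copies from all other tuples.* Choose a probability $\xi_j\in[0,1]$ for each index $j$. Keep each possible $j$-th label with probability $\xi_j$, making all choices independently. Keep a row if all its labels are kept.

By (i) and (iii), the kept rows form a closed set, and hence a transition. Let $\Phi(\xi)$ be the expected difference between its two query answers. Then $\|\Phi(\xi)\|_1\le\Delta(Q)$ on the whole unit cube. Also,
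$$\Phi(\xi)=\sum_t\bigl(f^0(t)-f^1(t)\bigr)\prod_j\xi_j^{\,d_j(t)},$$
where $t$ ranges over the tuples of $W^*$, and $d_j(t)\le k$ is the number of distinct $j$-th labels among the rows of $t$.

We claim that the coefficient of $\prod_j\xi_j$ is $\sum_ac(W^*|U_a)$.

Suppose first that $d_j(t)=1$ for all $j$. The labels of $t$ then determine a unique $a$ such that all rows of $t$ lie in $U_a$. Because of the indices added for $Z$, the tuple contains a copy of every $z\in Z$. Hence $\mathrm{cl}(t)=U_a$.

Conversely, suppose that $\mathrm{cl}(t)=U_a$. Then $d_j(t)\le1$ for every $j$. By (ii), some row of $U_a$ has a $j$-th label. By (i) and (iii), this row is neither $e$ nor an ancestor of $e$. It is therefore a row of $t$ or an ancestor of one, and (iii) gives $d_j(t)=1$. This proves the claim.

The coefficient is the mixed derivative of $\Phi$ at 0, taken once in each variable. Take the inner product of $\Phi$ with the sign vector of this coefficient. The result is a real polynomial, bounded in absolute value by $\Delta(Q)$ on the cube, with degree at most $k$ in each of at most $3n$ variables. Applying Fact 2 once per variable gives
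$$\Bigl\|\sum_ac(W^*|U_a)\Bigr\|_1\le(2k^2)^{3n}\Delta(Q).$$
Together with (2) and (4), this proves the lemma. ∎

### A.2 Main Theorems

**Proof of Theorem 6.1.**

**Soundness.** Fix a transition $W$. Let $N_\tau$ be the number of closed sets $U$ for which $W|U$ has pattern $\tau$. A run on $W|U$ is also a run on $W$, and runs that find different sets are different. Hence $\sum_\tau N_\tau\,\mathrm{runs}(\pi,\tau)\le\mathrm{cost}(\pi)$ for every plan $\pi$. For any feasible $\lambda$, Lemma 5.2 gives
$$\|Q(D)-Q(D')\|_1\le\sum_\tau N_\tau\mathrm{wt}(\tau)\le\sum_\pi\lambda_\pi\sum_\tau N_\tau\,\mathrm{runs}(\pi,\tau)\le\sum_\pi\lambda_\pi\mathrm{cost}(\pi).$$

**Tightness.** List the arcs of an optimal arborescence of $G_\tau$ from the root outward. This gives a plan of cost $\mathrm{arb}(\tau)$ with at least one run that finds all of $\tau$. Add $\mathrm{wt}(\tau)$ to its coefficient. Doing so for every $\tau$ gives a feasible solution, so
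$$\tilde\Delta(Q)\le\sum_\tau\mathrm{wt}(\tau)\,\mathrm{arb}(\tau).$$
A pattern is specified by the choice of $e$, the relation and deletion status of each row, the rank of each entry among the values, and the cell of each value. Since $n=O(k)$ and $k\le s$, there are $s^{O(k)}$ patterns. Lemma 5.5 bounds each term by $s^{O(k)}\Delta(Q)$.

**Dominance.** For a subexpression $S$ and a transition, let $S^i$ be the set of row tuples that produce a record of $S$ on side $i$. A list of plans *enumerates* a set of tuples if each tuple is output, at designated steps, by a run of one of the plans. The cost of a list is the sum of the costs of its plans.

First, the tuples of $S^i$ with a given value of an attribute $A$ can be enumerated from that value at cost $\mathrm{mmf}(S.A)$, as defined in [1]. For a base relation, use one $\mathtt{find}$. Selection and projection need no further steps. For $S_1\bowtie_{A_1=A_2}S_2$ with $A$ in $S_1$, enumerate $S_1$, read $A_1$, and enumerate $S_2$. This costs $\mathrm{mmf}(S_1.A)\,\mathrm{mmf}(S_2.A_2)$, which is the formula of [1]. The other case is symmetric.

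By induction on a guarded derivation, we construct a partial matching between $S^0$ and $S^1$ in which partners have equal closures. Call a tuple *affected* if it is unmatched or produces a different record from its partner. We maintain the following invariant, with lists that do not depend on the transition.

- For $\mathtt{Add}_a\times\mathtt{Del}_d$, the affected tuples of $S^0$ and $S^1$ are enumerated at costs at most $d$ and $a$, respectively.
- For $\mathtt{Rep}_j^{\mathcal A}$, both costs are at most $j$, the matching is perfect, and the records of partners differ only on $\mathcal A$.

The invariant for $\mathtt{Rep}_j^{\mathcal A}$ implies the one for $\mathtt{Add}_j\times\mathtt{Del}_j$.

*Case: base relation $R$.* Match each surviving row with itself. Only owned rows can be affected. None is affected under $\mathbb{PUB}$, and none on side 1 under $\mathbb{DEL}$. For each foreign-key path from $R$ to $R^\star$, use the plan that follows it backward from $e$ on side 0. The total cost is the sum, over paths, of the products of their frequency bounds. This is the maximum ownership that [1] uses as the record count of the action.

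*Case: selection.* Keep the pairs in which both tuples survive. Unaffected partners survive or vanish together, so no tuple becomes newly affected. For a $\mathtt{Rep}$ action whose attributes do not occur in the predicate, all partners behave this way and the matching stays perfect. This covers T-Sel1–3.

*Case: projection.* Keep the matching. No tuple becomes newly affected. For a $\mathtt{Rep}$ action, partners can differ only on the retained replaceable attributes, and nothing is affected if there are none. This covers T-Prj1–3.

*Case: general join.* Match two tuples of the join if their components are partners. An affected tuple has an affected component. Enumerate that component, read its join attribute, and enumerate the other component. With $m_i=\mathrm{mmf}(S_i.A_i)$, this costs $d_1m_2+d_2m_1$ on side 0 and $a_1m_2+a_2m_1$ on side 1. Each of T-Join1–4 charges at least these amounts. In T-Join3 neither join attribute changes, so the matching is perfect, and partners differ only on the replaceable attributes of the operands.

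*Case: guarded key join.* Each version of a row $r$ of the left operand yields exactly one tuple. That tuple consists of $r$ and ancestors of $r$, so its closure is $\mathrm{cl}(r)$. Match the tuples that share $r$. If $r$ is not owned, no row of its tuple is owned, and the tuple is unaffected. It therefore suffices to extend the base plans of the left operand by primary-key lookups, which cost 1. This covers T-Key1 and T-Key2. In T-Key3 the joining foreign key is unchanged. The right components are then partners, so they differ only on their own replaceable attributes.

The lists start with base plans of at most $2p$ steps, and each further atom adds two steps. Every plan thus has at most $2p+2k\le n$ steps.

*Case: final aggregation.* For $\mathtt{Add}_a\times\mathtt{Del}_d$, the rules return $\hat\Delta=\kappa(a+d)$, where $\kappa$ bounds the norm of one tuple's contribution. Give coefficient $\kappa$ to each plan in both lists. For $\mathtt{Rep}_j^{\mathcal A}$, they return $\hat\Delta=\kappa j$, where $\kappa$ bounds the norm of the difference between the contributions of partners. Give coefficient $\kappa$ to each plan in the side-0 list. Coefficients of repeated plans add up, and the objective is at most $\hat\Delta$.

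To check feasibility, apply the invariant to $\tau[x]$. Partners have equal closures, so unaffected pairs cancel within $c(\tau[x])$. Each remaining tuple, or pair in the $\mathtt{Rep}$ case, contributes norm at most $\kappa$. Each has its own run of a listed plan, and that run finds all rows. Hence $\|c(\tau[x])\|_1\le\sum_\pi\lambda_\pi\mathrm{runs}(\pi,\tau)$ for every $x$.

**Computation.** Enumerate the $s^{O(k)}$ pattern descriptions. For each, check that the cells have room for their values, and test Definition 3.1 on one placement. By the proof of Lemma A.1, the weight is the maximum over the at most $2^n$ vertices of $P$. There are $s^{O(k)}$ plans, each with at most $n^n$ runs on a pattern. The linear program can therefore be written down and solved in time $s^{O(k)}\mathrm{poly}(b)$. ∎

**Proof of Theorem 6.2.** Privacy follows from soundness and the Laplace mechanism [2]. Without grouping, the expected absolute error is $\tilde\Delta/\epsilon$.

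Let $\mathcal M$ be $\epsilon$-DP with worst-case expected absolute error $\rho$, and let the neighbors $D,D'$ attain $\Delta$. Then
$$\Delta\le\mathbb E|\mathcal M(D)-Q(D)|+\mathbb E|\mathcal M(D)-Q(D')|\le(1+e^\epsilon)\rho.$$
Tightness completes the proof. ∎

### A.3 Limits

**Proof of Theorem 6.3.** In all three parts, the entity relation has key domain $\{1\}$. There is one other relation $T$, with an unconstrained foreign key $o$ to the entity relation. Both are labeled $\mathbb{DEL}$. In every transition $D'$ is empty, so a flat counting query has $\Delta(Q)=\max_DQ(D)$. Joining copies of $T$ on $o$ forms their Cartesian product.

**Parts 1 and 2.** By the time hierarchy theorem, some set $L$ of positive integers is decidable in polynomial time on unary inputs but not on binary inputs. Fix a deterministic one-tape machine for the unary problem. Its computation on $1^N$ fills a standard $M\times M$ Cook–Levin tableau, where $M$ is a fixed polynomial in $N$. We may assume that the machine halts at the leftmost tape cell and then repeats its configuration.

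Give $T$ a key in $[1,M^2]$, coordinates $i,j\in[1,M]$, attributes $i^+,j^+\in[2,M+1]$, and a tableau symbol. Impose no other frequency bounds. Consider the following conditions.

- Distinct rows have distinct positions $(i,j)$.
- Each row has $i<i^+$, and no row has its $i$ strictly between these two values. The same holds for $j$.
- The first line spells the initial configuration, the border columns hold end markers, and the last line has the accepting state at its designated position.
- Any six rows that form a $2\times3$ window, as determined by $i^+$ and $j^+$, form a legal window.

These conditions say that all six-tuples of rows satisfy one fixed comparison predicate $\varphi$. Only its constants depend on $N$. Let $Q$ count the six-tuples that satisfy $\varphi$.

We have $Q(D)\le M^{12}$, with equality exactly when $T$ has $M^2$ rows and meets all the conditions. In that case every position occurs, which forces $i^+=i+1$ and $j^+=j+1$. So $T$ is an accepting tableau. Conversely, an accepting tableau gives such a table. Thus $\Delta(Q)=M^{12}$ if and only if $N\in L$. The numerical parameters are computable in time polynomial in $\log N$, which proves part 1.

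For part 2, let $Q'$ apply the selection $\mathtt{CNT}=M^{12}$ to the single output row of $Q$ and count the result. Then $\Delta(Q')$ is 1 if $N\in L$ and 0 otherwise.

**Part 3.** Given a Turing machine, compute the test of Fact 3, with generators $g_1,\dots,g_r$. Let $\theta$ be the supremum, over finite actions, of the fraction of points that pass every challenge in the support of the test. For each action, the test's failure probability is at most the fraction of points that fail some challenge. It is also at least that fraction times the smallest positive challenge probability. Hence $\theta=1$ if and only if the machine halts.

Give $T$ a key and columns $g_1,\dots,g_r$, all with domain $[1,N]$ and frequency bound 1. A table then describes $r$ partial injections on $[1,N]$.

Define a flat counting query $Q$ with one atom for a starting row and one atom for each letter of each word in the challenges. Equalities trace each word from the starting row. For a letter $g_i$, the next row's key equals the current row's $g_i$. For $g_i^{-1}$, the next row's $g_i$ equals the current row's key. A Boolean combination of key equalities records which words return to the start, and requires every challenge to be passed.

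Each starting row extends to at most one counted tuple. Extend the partial injections to permutations of $[1,N]$. Every counted start passes all challenges in the resulting action, so $Q(D)\le\theta N$. Conversely, disjoint copies of any fixed finite action fill all but $O(1)$ of the $N$ keys. Therefore $\Delta(Q)/N\to\theta$.

Let $Q_t$ count the $t$-fold Cartesian power of the same expression. It uses the same schema, has size $O(t)$, and satisfies $\Delta(Q_t)=\Delta(Q)^t$.

Suppose that the stated analysis exists, and let $F_t(N)$ be its formula for $Q_t$. Every comparison of polynomials in $N$ has a computable eventual truth value. By induction on the formula, $F_t$ therefore agrees for all large $N$ with a computable rational polynomial. So $\Lambda_t=\lim_{N\to\infty}F_t(N)/N^t$ is a computable rational number, and
$$\theta^t\le\Lambda_t\le2^{o(t)}\theta^t.$$
If the machine halts, then $\Lambda_t\ge1$ for every $t$. Otherwise $\Lambda_t<1$ for some $t$. Searching for such a $t$ would recognize the machines that do not halt, which is impossible. ∎
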